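# Generalized measurements raise the communication complexity of a qubit above 1.28 bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kochen-Specker hidden variable model yields a classical simulation of a qubit channel that uses less than 1.28 bits per qubit when many qubits are simulated in parallel. The model covers only projective measurements. We show that no protocol reaches this rate once generalized measurements are allowed. Every exact one-way simulation with shared randomness needs more than 1.282 bits per qubit, even though each qubit is measured separately. The cost measured by the number of messages, in contrast, is known to be the same for the two classes of measurements. A strict gap persists for every depolarizing qubit channel with visibility $\gamma>0$, and it has order exactly $\gamma^4$ as $\gamma\to0$. We also prove that an exact single-shot simulation of a noiseless qubit requires a message entropy above 1.62 bits. The best previous lower bound on both noiseless costs was 1.238 bits.

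***Introduction.***—An ontological theory describes a quantum system by a classical state, whose distribution depends on the preparation and which determines the probabilities of measurement outcomes. The classical state need not identify the quantum state, and the mutual information between the two measures how much it reveals. Montina [1] gave this quantity an operational meaning. It is the communication rate of a classical protocol that simulates many uses of a quantum channel in parallel. Applied to the Kochen-Specker model [2], his argument gives $\log_2(4/\sqrt e)\simeq1.2787$ bits per qubit, well below the 1.85 bits of Toner and Bacon [3].

The communication complexity in Ref. [1] is defined for arbitrary positive-operator valued measures (POVMs), whereas the Kochen-Specker model describes projective measurements. Does the bound of 1.28 bits hold for POVMs as well, perhaps through another model? Related results suggest that it should. Renner, Tavakoli and Quintino proved that four messages are necessary and sufficient to simulate a qubit, with or without POVMs [4]. Noisy qubit POVMs also become jointly measurable at the same visibility, $1/2$, as projective measurements [5,6]. To our knowledge, the corresponding question for the mutual information has not been raised.

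In this paper we show that the answer is negative. An exact one-way simulation of all projective measurements and all trines, the symmetric POVMs with three outcomes, costs more than 1.282 bits per qubit. POVMs remain strictly more expensive than projective measurements at every nonzero visibility of a depolarizing channel, even when the channel breaks entanglement. One of our tools also gives a lower bound of 1.62 bits for single-shot simulations of a noiseless qubit.

Earlier lower bounds on these costs used only projective measurements. Montina, Pfaffhauser and Wolf reduced the parallel cost to a convex program and asked whether 1.2787 bits is optimal in the projective case [7]. A numerical solution with 27 measurements gave the lower bound 1.238 bits [8]. With POVMs, the best upper bounds that we know are a message entropy of about 1.85 bits and an average message length of about 1.89 bits [4,9]. Recent results on unbounded costs concern larger systems [10] or joint measurements on many qubits [11], and do not apply here.

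Our starting point is the dual approach of Montina and Wolf [12], who assumed, in a related problem, that spherical caps are extremal. We obtain extremality from the rearrangement inequality of Baernstein and Taylor [13], whose method was applied to mutual information in Ref. [14], and from a power series argument in the spirit of Ref. [15]. This identifies the projective cost, which serves as our baseline. The main task is to show that a theory with little excess information is too rigid to reproduce a trine.

We first fix the framework and state the results. We then bound the mutual information with a remainder term and show how the remainder constrains the theory. The trine argument follows, and then the applications to noisy channels and single-shot simulations.

***Ontological theories and classical simulations.***—Alice chooses a pure state, given by a uniformly distributed unit Bloch vector $v$. The channel maps $v$ to $\gamma v$, where $0<\gamma\le1$ is the visibility. A projective measurement along $b$ has outcomes $\pm1$ with mean $\gamma\,v\cdot b$. A trine is given by three coplanar unit vectors $y_1,y_2,y_3$ at mutual angles $120^\circ$, and its outcome $j$ has probability $(1+\gamma\,y_j\cdot v)/3$.

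An ontological theory assigns to $v$ a distribution $\rho(X|v)$ on a standard Borel space. It assigns to each outcome of each allowed measurement a response probability $\xi(X)$, whose average over $\rho(X|v)$ is the quantum probability. We assume no symmetry or noncontextuality.

In a protocol for $N$ qubits, Alice knows independent vectors $v_1,\dots,v_N$ and shares an independent random variable $\chi$ with Bob. She sends a discrete message $k$. Bob chooses one measurement for each qubit and must reproduce the quantum statistics exactly. As in Ref. [1], the cost is the conditional entropy $H(k|\chi)$. Let $\mathcal C_{min}$ be its infimum for $N=1$, and $\mathcal C^{par}_{min}$ the least cost per qubit as $N\to\infty$. Then

$$\mathcal C^{par}_{min}=\inf I(X:V),\tag{1}$$

where the infimum runs over the theories for the allowed measurements. Achievability is the result of Ref. [1], based on Refs. [16,17]. For the converse [7], $X=(k,\chi)$ is an ontic state for each qubit once the other measurements are fixed. Independence of the inputs gives $H(k|\chi)\ge I(X:V_1\dots V_N)\ge\sum_iI(X:V_i)$.

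Write $\mathcal C^{par}_{min}(\gamma)$ when all POVMs are allowed and $\mathcal C^{par}_{proj}(\gamma)$ when only projective measurements are. Our main result is

$$\boxed{\mathcal C^{par}_{min}(1)>1.282\text{ bits}.}\tag{2}$$

For every $0<\gamma\le1$ we also prove

$$\mathcal C^{par}_{min}(\gamma)-\mathcal C^{par}_{proj}(\gamma)\ge3\times10^{-7}\gamma^4\text{ bits},\tag{3}$$

and show that the left side is $O(\gamma^4)$ as $\gamma\to0$. Both lower bounds use only projective measurements and trines. Finally, for $\gamma=1$, and already for projective measurements,

$$\mathcal C_{min}>1.62\text{ bits}.\tag{4}$$

In the proofs, information is measured in nats. Integrals without limits are over the unit sphere with the uniform probability measure, and $\mathbb E$ is the average over the marginal distribution of $X$.

We may assume that $I(X:V)$ is finite. Then $v$ has a conditional density $f(v)=f_X(v)$ given $X$, and $I(X:V)=\mathbb E\int f\ln f$. For all $v$ outside a fixed null set, $X\mapsto f_X(v)$ is the density of $\rho(X|v)$ with respect to the marginal of $X$. For these $v$, an outcome with response $\xi$ has probability $\mathbb E[\xi f(v)]$.

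***Mutual information from projective measurements.***—For each ontic state, define

$$n=3\int v f(v)\,dv,\qquad x=n/|n|,\qquad t=v\cdot x,$$

with a fixed choice of $x$ if $n=0$. Under the uniform measure, $t$ is uniform on $[-1,1]$. Note that $\int tf=|n|/3$.

For a real function $F$ on the sphere, let $F^*$ be the nondecreasing function of $t$ that has the same distribution as $F$. We use the Hardy-Littlewood inequality $\int FG\le\int F^*G^*$ and Theorem 2 of Ref. [13]. The latter states that, for integrable $F,G$ and bounded nondecreasing $\kappa$ on $[-1,1]$,

$$\iint F(v)\kappa(v\cdot b)G(b)\le\iint F^*(v)\kappa(v\cdot b)G^*(b).\tag{5}$$

We compare $f$ with the density

$$p(t)=2\gamma t+\sqrt{c^2+4\gamma^2t^2},\tag{6}$$

where $c\ge0$ is fixed by $\int_0^1\sqrt{c^2+4\gamma^2t^2}\,dt=1$. This is the spherical analogue of a planar solution in Ref. [7]. The constant $c$ is continuous in $\gamma$ and vanishes only at $\gamma=1$. The integrand is at least $t\sqrt{c^2+4\gamma^2}$, so $c^2+4\gamma^2\le4$.

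The odd part of $p$ is $2\gamma t$. Hence a unit vector $x'$ drawn with density $p(v\cdot x')$, together with the outcome $\operatorname{sgn}(x'\cdot b)$, reproduces all projective measurements. This theory has mutual information $I_\gamma=\int p\ln p$. For $\gamma=1$ it is the Kochen-Specker model, with $p=4\max(t,0)$ and $I_1=\ln4-1/2$.

Define the remainder

$$\varepsilon=\int f^*\ln\frac{f^*}{p}+\gamma\int t\,(f^*-f),$$

whose two terms are nonnegative. We claim that every theory for projective measurements satisfies

$$\Gamma\equiv I(X:V)-I_\gamma\ \ge\ \mathbb E\,\varepsilon+\frac\gamma3\big(\mathbb E|n|-2\gamma\big),\qquad \mathbb E|n|\ge2\gamma.\tag{7}$$

In particular, the baseline $\mathcal C^{par}_{proj}(\gamma)$ is $I_\gamma$.

To prove this, let $\kappa$ be odd, bounded and nondecreasing, and put

$$A(b)=\int\kappa(v\cdot b)f(v)\,dv,\qquad \hat\kappa(t)=\int\kappa(v\cdot b)\operatorname{sgn}(x\cdot b)\,db.$$

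If $s_b(X)\in[-1,1]$ is the mean outcome along $b$, then

$$\mathbb E|A(b)|\ge\mathbb E[s_bA(b)]=\gamma\int t\kappa(t).$$

For $\kappa(u)=u$, averaging over $b$ gives $\mathbb E|n|\ge2\gamma$. For general $\kappa$, the function $A$ is odd, so there is an odd function $G$ with values $\pm1$ such that $GA=|A|$. Its rearrangement is $\operatorname{sgn}t$. Thus Eq. (5) gives $\int|A|\le\int f^*\hat\kappa$, and

$$\mathbb E\int f^*\hat\kappa\ \ge\ \gamma\int t\kappa(t).\tag{8}$$

Now let $\gamma<1$. We seek a kernel $K$ such that $\hat K$ is the odd function $g=\ln(p/c)=\operatorname{arsinh}(2\gamma t/c)$. Write $t=\cos\theta$. Tilting $x$ by $d\theta$ displaces the circle $x\cdot b=0$ by $\cos\phi\,d\theta$ at azimuth $\phi$. For continuous $\kappa$ this gives

$$\frac{d\hat\kappa}{d\theta}=-\frac1{2\pi}\int_0^{2\pi}\kappa(\sin\theta\cos\phi)\cos\phi\,d\phi .$$

For $\kappa(u)=u^{2j+1}$ we obtain $\hat\kappa'(t)=\beta_{j+1}(1-t^2)^j$, where $\beta_j=4^{-j}\binom{2j}{j}$. On the other hand, with $\eta=2\gamma/\sqrt{c^2+4\gamma^2}\in[\gamma,1)$,

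$$g'(t)=\frac{\eta}{\sqrt{1-\eta^2(1-t^2)}}=\sum_{j\ge0}\beta_j\,\eta^{2j+1}(1-t^2)^j.$$

Since $\beta_j/\beta_{j+1}=(2j+2)/(2j+1)$, and odd functions vanish at zero, we have $\hat K=g$ for

$$K(u)=\sum_{j\ge0}\frac{2j+2}{2j+1}(\eta u)^{2j+1}.$$

Exchanging the integrals over $v$ and $b$ gives $\int t\hat K=\frac12\int tK$. Therefore $I_\gamma=\ln c+2\gamma\int tg=\ln c+\gamma\int tK$.

The kernel $K(u)-2\gamma u$ is still nondecreasing, because $\eta\ge\gamma$. For this kernel, Eq. (8) reads

$$\mathbb E\int f^*(g-\gamma t)\ge I_\gamma-\ln c-\tfrac23\gamma^2.$$

Rearrangement preserves $\int f\ln f$, so

$$\int f\ln f=\varepsilon+\ln c+\int f^*(g-\gamma t)+\tfrac\gamma3|n|.$$

These two relations prove Eq. (7) for $\gamma<1$.

A noiseless theory satisfies Eq. (8) with any $\gamma<1$ on the right, because $\int t\kappa\ge0$. It therefore satisfies Eq. (7) with all quantities evaluated at that $\gamma$. As $\gamma\to1$, the density $p$ converges uniformly. Fatou's lemma, applied to $f^*\ln(f^*/p)-f^*+p\ge0$, gives Eq. (7) at $\gamma=1$.

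***Theories with small excess information.***—We now convert $\varepsilon$ into bounds on the shape of $f$. Given a bounded function $\lambda$ on the sphere, put $\tilde\lambda=(\gamma t+\lambda)^*-\gamma t$. Rearrangement preserves order, so $\|\tilde\lambda\|_\infty\le\|\lambda\|_\infty$. The Hardy-Littlewood inequality gives $\int(\gamma t+\lambda)f\le\int(\gamma t+\tilde\lambda)f^*$. Applying Jensen's inequality to $\int f^*\ln(pe^{\tilde\lambda}/f^*)$, we obtain

$$\int\lambda f\le\varepsilon+\ln\int_{\{f^*>0\}}p\,e^{\tilde\lambda}.\tag{9}$$

A first consequence, valid for every $\gamma$, is

$$\|f-p\|_1^2\le10\,\varepsilon.\tag{10}$$

To see this, let $\Phi$ be a primitive of $y\mapsto2y+\sqrt{c^2+4y^2}$. It is convex, its derivative is $4$-Lipschitz, and $\Phi'(\gamma t)=p$. Expanding both sides of $\int\Phi(\gamma t+\tilde\lambda)=\int\Phi(\gamma t+\lambda)$ around $\gamma t$ gives $\int p\tilde\lambda\le\int p\lambda+2\int\lambda^2$. Take $\lambda=\ell\operatorname{sgn}(f-p)$ with $\ell\ge0$. By Hoeffding's lemma, the logarithm in Eq. (9) is at most $\int p\tilde\lambda+\ell^2/2$. Thus $\ell\|f-p\|_1\le\varepsilon+5\ell^2/2$, and optimizing $\ell$ gives Eq. (10).

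For $\gamma=1$ we need a finer estimate. Orthogonal states are perfectly distinguishable, so $f(v)f(-v)=0$ for almost all $(X,v)$. Consequently,

$$h(v)\equiv\frac{f(v)-f(-v)}2\quad\text{satisfies}\quad|h(v)|=\frac{f(v)+f(-v)}2 .$$

In the Kochen-Specker model, $h(v)=n\cdot v$. We measure the departure from this linear form with the function

$$Q(y)=\max_{|a|\le2/15}\big(ay-\tfrac98a^2\big),$$

which is even and nondecreasing in $|y|$. Let $\omega$ be the measure of the set $\{h=0\}$. We claim that

$$\int Q\big(h(v)-n\cdot v\big)\,dv\le\varepsilon-\tfrac57\omega^2.\tag{11}$$

Let $\lambda$ be odd, with $|\lambda|\le1/3$ and $\int t\lambda=0$. The distribution of $t+\lambda$ is symmetric, so $\tilde\lambda$ is odd too. From $\int(t+\tilde\lambda)^2=\int(t+\lambda)^2$ we get

$$\int p\tilde\lambda=2\int t\tilde\lambda=\int\lambda^2-\int\tilde\lambda^2 .$$

This quantity is nonnegative, since $\int t\tilde\lambda\ge\int t\lambda$ by the Hardy-Littlewood inequality.

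The set $\{f>0\}$ has measure $(1-\omega)/2$. Hence $f^*$ vanishes for $t<\omega$, a region on which $p$ has mass $\omega^2$. For $|y|\le1/3$ we have $5/7\le e^y\le1+y+\frac9{16}y^2$. Moreover, $\int p\tilde\lambda^2\le2\int\tilde\lambda^2$, because $\tilde\lambda^2$ is even and the even part of $p$ is $2|t|$. Using $\ln z\le z-1$ in Eq. (9), we find

$$\int\lambda f\le\varepsilon+\int p\tilde\lambda+\tfrac98\int\tilde\lambda^2-\tfrac57\omega^2\le\varepsilon+\tfrac98\int\lambda^2-\tfrac57\omega^2.$$

Let $a(v)$ be the maximizer in the definition of $Q(h(v)-n\cdot v)$. It is an odd function. Choose $\lambda=a-3t\int ta$. Then

$$\int t\lambda=0,\qquad|\lambda|\le\tfrac2{15}+\tfrac15=\tfrac13,\qquad\int\lambda^2\le\int a^2,\qquad\int\lambda f=\int a\,(h-n\cdot v).$$

Substituting in the previous inequality proves Eq. (11).

***Communication cost of the trine.***—We now prove Eq. (2). Let $\gamma=1$, and fix a trine $y_1,y_2,y_3$ with responses $\xi_j$. Let $z_j$ be a unit vector orthogonal to $y_j$ in the plane of the trine. For almost every orientation, the vectors $\pm y_j$ and $\pm z_j$ avoid all the exceptional null sets above.

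The Born rule states that $\mathbb E[\xi_jf(v)]=(1+y_j\cdot v)/3$. Integrating it against $3\,y_j\cdot v$, and evaluating it at $v=\pm z_j$, gives

$$\mathbb E\sum_j\xi_ju_j=1,\qquad\mathbb E\sum_j\xi_j|h(z_j)|=1,\tag{12}$$

where $u_j=n\cdot y_j$. The two trine vectors other than $y_j$ are $(-y_j\pm\sqrt3z_j)/2$. Hence, for each $j$,

$$u_j+\sqrt3\,|n\cdot z_j|\le-2\min_iu_i .$$

Put $d(v)=|h(v)|-|n\cdot v|$ and $d_j=d(z_j)$. Then Eq. (12) implies

$$1+\sqrt3\le\mathbb E\Big[-2\min_iu_i+\sqrt3\sum_j\xi_jd_j\Big].\tag{13}$$

The average of $\max_iu_i$ over orientations of the trine, and likewise that of $-\min_iu_i$, is

$$|n|\cdot\frac\pi4\cdot\frac3\pi\int_0^{\pi/3}\cos\phi\,d\phi=\frac{3\sqrt3}8|n|.\tag{14}$$

The Kochen-Specker model has $d=0$ and $|n|=2$, so Eq. (13) would require $1+\sqrt3\le3\sqrt3/2$, which is false. Thus that model cannot be extended to trines. It remains to bound the information that any theory must spend to make up this deficit.

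For this purpose we also use the inverted trine $-y_1,-y_2,-y_3$, with responses $\xi'_j$. It obeys Eq. (13) with the same $d_j$ and with $\max_iu_i$ in place of $-\min_iu_i$. Averaging the two inequalities, with $r_j=(\xi_j+\xi'_j)/2$, gives

$$1+\frac1{\sqrt3}\le\mathbb E\Big[\frac{\max_iu_i-\min_iu_i}{\sqrt3}+\frac13\sum_jd_j+\sum_j\big(r_j-\tfrac13\big)d_j\Big].\tag{15}$$

The two trines can rarely favor the same index. Outcome $j$ of the first never occurs in the state $-y_j$, and outcome $j$ of the second never occurs in the state $y_j$. So $\xi_jf(-y_j)=\xi'_jf(y_j)=0$ almost surely. If $h(y_j)\ne0$, one of $\xi_j,\xi_j'$ must vanish, and $r_j\le1/2$. Let $Z$ be the number of indices with $h(y_j)=0$. Since the $r_j$ sum to one,

$$\sum_j\big(r_j-\tfrac13\big)^2\le\max_jr_j-\tfrac13\le\tfrac16+\tfrac12Z.$$

Taking $a=(r_j-\frac13)/5$ in the definition of $Q(d_j)$, we obtain

$$\sum_j\big(r_j-\tfrac13\big)d_j\le5\sum_jQ(d_j)+\tfrac3{80}+\tfrac9{80}Z.$$

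Inserting this in Eq. (15) eliminates the responses, and we can average over orientations. By Eq. (14), the first term in Eq. (15) averages to $3|n|/4$. Each $d_j$ averages to $1-|n|/2$, and $Z$ averages to $3\omega$. Since $|d|\le|h-n\cdot v|$, Eq. (11) bounds the average of each $Q(d_j)$. The result is

$$\frac1{\sqrt3}\le\mathbb E\Big[\frac{|n|}4+15\,\varepsilon+\frac3{80}+\frac{27}{80}\omega-\frac{75}7\omega^2\Big].$$

The last two terms sum to at most $\frac7{300}\big(\frac{27}{80}\big)^2<0.0027$. By Eq. (7), $\mathbb E[\,|n|/4+15\varepsilon\,]\le\frac12+15\Gamma$. Therefore

$$\Gamma\ge\frac1{15}\Big(\frac1{\sqrt3}-\frac12-\frac3{80}-0.0027\Big)>0.00247\text{ nats}>0.0035\text{ bits}.$$

Since $I_1>1.2786$ bits, every theory has $I(X:V)>1.2821$ bits. Together with Eq. (1), this proves Eq. (2).

***Application to noisy channels.***—For $\gamma<1$ no outcome is forbidden, and we test second moments instead. For a unit vector $y$, the Funk-Hecke formula gives

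$$\int p\;v\cdot y=a_1\,x\cdot y,\qquad\int p\,\big[(v\cdot y)^2-\tfrac13\big]=a_2\big[(x\cdot y)^2-\tfrac13\big],$$

with $a_1=2\gamma/3$ and $a_2=\int p\,(3t^2-1)/2$. Integration by parts and $c^2+4\gamma^2\le4$ give

$$a_2=\int_0^1\frac{2\gamma^2(t^2-t^4)}{\sqrt{c^2+4\gamma^2t^2}}\,dt\ge\frac{2\gamma^2}{15}.$$

Define

$$\varphi(s)=\frac s{a_1}-\frac54\Big(\frac{s^2-1/3}{a_2}+\frac13\Big),\qquad W(s)=s-\frac54s^2.$$

Then $\int p\,\varphi(v\cdot y)=W(x\cdot y)$, and the range of $\varphi$ on $[-1,1]$ has length at most $2/a_1+5/(4a_2)<12.4/\gamma^2$. The Born rule for a trine gives

$$\frac1{12}=\mathbb E\sum_j\xi_j\int f\,\varphi(v\cdot y_j)\le\mathbb E\Big[\max_jW(x\cdot y_j)+\frac{6.2}{\gamma^2}\|f-p\|_1\Big].\tag{16}$$

To average the maximum over orientations, order the numbers $x\cdot y_j$ as $s_1\ge s_2\ge s_3$. They sum to zero, so $s_2\ge-1/2$ and

$$W(s_1)-W(s_3)=(s_1-s_3)\big(1+\tfrac54s_2\big)\ge0,$$

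$$W(s_2)-W(s_1)=(s_1-s_2)\big(\tfrac54|s_3|-1\big).$$

As in Eq. (14), $s_1$ has mean $3\sqrt3/8$, and $s_1^2$ has mean $\frac23\cdot\frac3\pi\int_0^{\pi/3}\cos^2\phi\,d\phi=\frac13+\frac{\sqrt3}{4\pi}$. The second difference can be positive only in the three disjoint caps $s\equiv-x\cdot y_j>4/5$. There $s_1-s_2=\sqrt{3(1-s^2)}\,|\cos\phi|$, where $\phi$ is the azimuth around $y_j$. The average of $\max_jW$ is therefore

$$\frac{3\sqrt3}8-\frac54\Big(\frac13+\frac{\sqrt3}{4\pi}\Big)+\frac{3\sqrt3}\pi\int_{4/5}^1\sqrt{1-s^2}\,\Big(\frac{5s}4-1\Big)ds<0.0743,$$

where the integral equals $\frac{33}{100}-\frac12\arccos\frac45$.

Equation (16) now gives $\mathbb E\|f-p\|_1\ge0.009\,\gamma^2/6.2$. By Eqs. (7) and (10),

$$\Gamma\ge\tfrac1{10}\big(\mathbb E\|f-p\|_1\big)^2\ge2.1\times10^{-7}\gamma^4\text{ nats},$$

which proves Eq. (3).

The exponent 4 cannot be improved. References [5,6] prove that every qubit POVM, preceded by depolarizing noise of visibility $1/2$, is a classical postprocessing of the continuous POVM $(1+x'\cdot\sigma)\,dx'$, where $\sigma$ is the vector of Pauli matrices. For $\gamma\le1/2$, apply this to the Bloch vector $2\gamma v$. We obtain a theory for all POVMs with density $q(v\cdot x')$, where $q(t)=1+2\gamma t$.

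The densities $q$ and $p$ have the same odd part, and $\ln(p/c)$ is odd, so $\int q\ln p=I_\gamma$. Hence

$$\mathcal C^{par}_{min}(\gamma)-I_\gamma\le\int q\ln\frac qp\le\int\frac{(q-p)^2}p.$$

The square root in Eq. (6) has mean one and lies between $c$ and $\sqrt{c^2+4\gamma^2}$. Thus $c^2\ge1-4\gamma^2$ and $|q-p|\le2\gamma^2/c$. As $\gamma\to0$, $p$ tends uniformly to one, and the right side is $O(\gamma^4)$.

***Application to single-shot simulations.***—We finally prove Eq. (4). Let $\gamma=1$ and $X=(k,\chi)$, and let $P$ be the probability of $k$ given $\chi$. The cost is $\mathbb E\ln(1/P)$, and Bayes' rule gives $f\le1/P$.

Define $\alpha\in(0,\pi]$ by $P=(1-\cos\alpha)/2$, and write $t=\cos\theta$. Among densities bounded by $1/P$, the uniform density on the cap $\theta\le\alpha$ minimizes the mean of $\theta$. So

$$\int f^*\theta\ge\bar\theta(\alpha)\equiv\frac{\sin\alpha-\alpha\cos\alpha}{1-\cos\alpha}.$$

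For $\kappa=\operatorname{sgn}$ we have $\hat\kappa=1-2\theta/\pi$, and Eq. (8) gives $\mathbb E\,\bar\theta(\alpha)\le\pi/4$.

The function $\bar\theta$ is increasing, and

$$\frac{d\ln(1/P)}{d\bar\theta}=-\frac{1-\cos\alpha}{\alpha-\sin\alpha}.$$

The right side is negative. It increases with $\alpha$, because $2-2\cos\alpha>\alpha\sin\alpha$ on $(0,\pi]$. Thus $\ln(1/P)$ is a convex decreasing function of $\bar\theta$. Since $\bar\theta(1.21)>0.7858>\pi/4$, Jensen's inequality yields

$$\mathcal C_{min}\ge\log_2\frac2{1-\cos1.21}\text{ bits}>1.62\text{ bits}.$$

The same bound holds for the average length of a prefix-free message, which is at least the entropy.

***Conclusion.***—The rate of 1.28 bits per qubit depends on both of the conditions under which it was obtained. An exact one-way simulation costs more than 1.282 bits if Bob may measure trines, and more than 1.62 bits if the qubits are simulated one at a time. In foundational terms, every ontological theory of a qubit that covers POVMs reveals more about the quantum state than the Kochen-Specker model does. Mutual information thus separates two classes of measurements that neither the number of messages nor the threshold for joint measurability distinguishes.

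We have not determined the exact parallel cost with POVMs, which lies between 1.282 bits and about 1.85 bits. Our constants are not optimized, and the upper bound comes from a protocol designed for a single shot. Equation (13) gives a condition that any better model must meet.
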